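# Finding a causal ordering when triangularity is only approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent component analysis (ICA) yields a causal ordering by permuting the demixing matrix $W$, or the mixing matrix $A$, so that the sum of squares above the diagonal is small. We study what this achieves when the ICA model holds but feedback keeps the sum from vanishing. The misfit of an ordering is measured by comparing its regression residuals with the disturbances. Up to the condition number $\kappa$ of $W$, the costs of $W$ and $A$ measure the two triangles of one orthogonal matrix, and we prove a sharp inequality between these triangles. With $n$ variables and $\|A\|=1$, a minimized cost $t<1$ for $W$ bounds that of $A$ independently of $n$. In general the bound is $2\sqrt{nt}$, and both the threshold and this order are sharp. We give well-conditioned chains in which weak feedback makes the original method, or its successor ICA-LiNGAM, reverse all but at most one link. A different matching of rows to columns gives a polynomial-time method whose misfit, when $W$ is known, is within a factor $O(\kappa^4\log n\log\log n)$ of the minimum. Under the unique games conjecture, no constant factor is attainable even for $\kappa\le3$.

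*Key words:* Independent component analysis, causal ordering, feedback, triangular matrix, relative gain array

## 1 Introduction

Shimizu et al. (2006a) showed that a linear acyclic system with independent non-normal disturbances can be ordered by permuting the rows and columns of an ICA matrix into triangular form. They described two methods, one based on direct effects ($W$) and one on total effects ($A$). Since an estimated matrix is never exactly triangular, they minimized the sum of squares above the diagonal.

This cost is justified when its population minimum is zero. In applications, acyclicity is usually an idealization, and the minimum is positive however large the sample. Is the minimizing ordering then nearly the best one, and do the two methods still agree?

A chain with a little feedback illustrates the difficulty:

$$x_i=\tfrac12x_{i-1}+n^{-1/2}x_{i+1}+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

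where $x_0=x_{n+1}=0$. For large $n$, the ordering $x_1\to\cdots\to x_n$ is an excellent description. Nevertheless, if $\xi_1$ has variance 2 and the other disturbances have variance 1, the $W$-based method returns the opposite ordering, apart from a possible exchange of two variables. This happens with the exact $W$ and at the global minimum of the cost.

Earlier work on feedback aims at the cyclic model itself (Lacerda et al., 2008) or at its strongly connected components (Madaleno et al., 2026; Oh et al., 2026). The chain (1) is a single component, so those results do not order it. Suzuki and Yang (2024) defined a best ordering under misspecification by minimizing mutual information, using a search over subsets of variables. Shimizu et al. (2011) noted that the permutation steps depend on the units of measurement. Mesters et al. (2026) obtained reversals from dependent disturbances, whereas the disturbances here are exactly independent. We know of no earlier polynomial-time approximation guarantee for the best ordering of a system with feedback.

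In this paper we determine what the two costs measure and how far they can disagree. We then locate the failure in the matching of disturbances to variables, and repair it.

## 2 Brief review of the permutation methods

Throughout, the observed $n$-vector satisfies

$$Wx=s,\qquad A=W^{-1},$$

where the components of $s$ are independent, have zero mean and unit variance, and include at most one normal variable. Then $W$ is identified up to the order and signs of its rows (Comon, 1994). A structural model $x=Bx+\xi$ corresponds to $W=D(I-B)$, where $D$ is diagonal with entries $\mathrm{var}(\xi_i)^{-1/2}$. Acyclicity is not assumed.

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm, and put $\kappa=\|W\|\|A\|$. For a square matrix $M$, let

$$C(M)=\sum_{j<k}m_{jk}^2,$$

and let $C^*(M)$ be its minimum over separate permutations of the rows and the columns. The *$W$-based method* of Shimizu et al. (2006a) attains $C^*(W)$ and reports the order of the columns. The *$A$-based method* attains $C^*(A)$ and reports the order of the rows.

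The later *ICA-LiNGAM* procedure (Shimizu et al., 2006b) has two stages. It first permutes the rows of $W$ to minimize $\sum_i1/|w_{ii}|$ and divides each row by its diagonal entry. It then minimizes $C$ over permutations applied to rows and columns together. We take all these minimizations to be exact.

## 3 Misfit of a causal ordering

### 3.1 Definition of the misfit

An *arrangement* $(\mu,\rho)$ consists of an ordering $\rho$ of the variables and a matching $\mu$ that assigns one disturbance to each variable. Equivalently, it is a pair of row and column permutations of $W$. When an arrangement is fixed, we relabel so that both permutations are the identity.

Let $r_j$ be the standardized residual of $x_j$ regressed on $x_1,\dots,x_{j-1}$. Then $r=Lx$, where $L$ is lower triangular with positive diagonal, and

$$W=QL,\qquad q_{ij}=\mathrm{corr}(s_i,r_j),$$

where $Q$ is orthogonal. In particular, $\|L\|=\|W\|$ and $\|L^{-1}\|=\|A\|$. Define the *misfit*

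$$\Delta(\mu,\rho)=\sum_j(1-q_{jj}^2),\qquad \Delta(\rho)=\min_\mu\Delta(\mu,\rho),\qquad \Delta^*=\min_\rho\Delta(\rho).$$

The misfit lies between $0$ and $n$ and does not depend on the units of the variables. It vanishes exactly when the arranged $W$ is lower triangular. Section 6 relates it to mutual information.

### 3.2 What the two costs measure

Put $U=C(Q)$ and $V=C(Q^T)$, the sums of squares above and below the diagonal of $Q$.

**Lemma 1** *For every arrangement, $\Delta=U+V$ and*

$$\|A\|^{-2}U\le C(W)\le\|W\|^2U,\qquad \|W\|^{-2}V\le C(A)\le\|A\|^2V .$$

**Proof** The first claim follows from $\|Q\|_F^2=n$. If $T$ is lower triangular, the lower triangle of $M$ contributes nothing above the diagonal of $MT$ or $TM$. Hence $C(MT)$ and $C(TM)$ are at most $\|T\|^2C(M)$. Apply this to $W=QL$, $Q=WL^{-1}$, $A=L^{-1}Q^T$ and $Q^T=LA$. ∎

Thus each method sees one part of the misfit and ignores the other.

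### 3.3 What determines the matching

Let $G$ have entries $g_{ij}=w_{ij}a_{ji}$, that is, $G=W\circ A^T$. This is the relative gain array of Bristol (1966), which is known to be the identity for a triangular matrix (Grosdidier et al., 1985). We need a version of this fact whose error does not grow with $n$. Write $P_\mu$ for the permutation matrix of a matching.

**Lemma 2** *For every arrangement, $\|G-P_\mu\|_F\le2\kappa\sqrt{2\Delta(\mu,\rho)}$. Moreover, if some arrangement with matching $\mu_0$ has misfit $\Delta_0$, then every ordering $\rho$ satisfies*

$$\Delta(\mu_0,\rho)\le9\kappa^2\{\Delta(\rho)+\Delta_0\}. \tag{2}$$

**Proof** Relabel so that $P_\mu=I$. Changing the signs of rows of $W$ does not change $G$, so assume $q_{jj}\ge0$. Then $X=Q-I$ satisfies $\|X\|_F^2=2\sum_j(1-q_{jj})\le2\Delta$. Since $W=L+XL$, $A^T=L^{-T}+XL^{-T}$ and $L\circ L^{-T}=I$,

$$G-I=(XL)\circ A^T+L\circ(XL^{-T}).$$

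The inequality $\|M\circ M'\|_F\le\|M\|_F\|M'\|$ bounds each term by $\kappa\|X\|_F$.

For (2), let $\mu$ be the best matching for $\rho$, and suppose that it differs from $\mu_0$ at $m$ variables. By the first claim,

$$2m=\|P_\mu-P_{\mu_0}\|_F^2\le16\kappa^2\{\Delta(\rho)+\Delta_0\}.$$

Finally, $\Delta(\mu_0,\rho)\le\Delta(\rho)+m$. ∎

## 4 Comparing the W-based and A-based methods

### 4.1 A given arrangement

Let $Q_{>k,\le k}$ be the block of $Q$ with rows after $k$ and columns up to $k$, and define

$$\sigma=\max_k\|Q_{>k,\le k}\|.$$

This is the largest canonical correlation between an initial set of variables and the disturbances of the remaining ones. By orthogonality, $Q_{>k,\le k}$ and $Q_{\le k,>k}$ have the same spectral norm and the same Frobenius norm. Also, the singular values of $Q_{\le k,\le k}$ are at least $\sqrt{1-\sigma^2}$.

Such relations between opposite corners are classical (compare Fiedler and Markham, 1986). Peller and Khrushchev (1982) used their Hankel-operator analogues to transfer regularity between the two halves of a unimodular function. Our first theorem compares the entire triangles.

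**Theorem 1** *For every orthogonal matrix with $\sigma<1$,*

$$\frac{1-\sigma}{1+\sigma}\,U\le V\le\frac{1+\sigma}{1-\sigma}\,U .$$

*For each bound on $\sigma$ in $(0,1)$, the constants are the best possible among those independent of $n$.*

**Proof** Let $u_j$ and $v_j$ be the parts of column $j$ above and below the diagonal. Let $z_j$ be the part of row $j$ to the left of the diagonal, written as a column. Column $j$ is orthogonal to the earlier columns, so

$$Q_{<j,<j}^Tu_j+q_{jj}z_j+Q_{>j,<j}^Tv_j=0 .$$

Hence $\sqrt{1-\sigma^2}\,\|u_j\|\le\|z_j\|+\sigma\|v_j\|$. We have $\sum\|u_j\|^2=U$ and $\sum\|z_j\|^2=\sum\|v_j\|^2=V$. Minkowski's inequality therefore gives $\sqrt{(1-\sigma^2)U}\le(1+\sigma)\sqrt V$, which is the left inequality. Transposition gives the right one.

For sharpness, take $\alpha>\alpha'>0$. Put $b=\tanh\alpha$ and $c=1/\cosh\alpha$, and define $b',c'$ in the same way from $\alpha'$. Starting from $Q_1=(1)$, let

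$$Q_{k+1}=R_k(Q_k\oplus1)R_k'^T,$$

where $R_k$ acts on coordinates $k,k+1$ as $\begin{pmatrix}c&b\\-b&c\end{pmatrix}$ and $R_k'$ is its primed version. If $d_k$ is the last diagonal entry of $Q_k$, the trailing $2\times2$ block of $Q_{k+1}$ is

$$\begin{pmatrix}cc'd_k+bb'&bc'-cb'd_k\\ cb'-bc'd_k&bb'd_k+cc'\end{pmatrix}.$$

Thus $d_k$ decreases to $d=cc'/(1-bb')$. The corner at cut $k$ has norm $\sqrt{1-d_{k+1}^2}$, and later rotations do not change it. So $\sigma(Q_n)$ increases to

$$\sigma_0=\sqrt{1-d^2}=\frac{b-b'}{1-bb'}=\tanh(\alpha-\alpha').$$

At step $k$, the quantities $U$ and $V$ increase by the squares of the two off-diagonal entries displayed above. These increments converge to $c'^2\sigma_0^2$ and $c^2\sigma_0^2$. Consequently $U/V\to\cosh^2\alpha/\cosh^2\alpha'$. Letting $\alpha'\to\infty$ with $\alpha-\alpha'$ fixed, this ratio tends to $e^{2(\alpha-\alpha')}=(1+\sigma_0)/(1-\sigma_0)$. ∎

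Theorem 1 gives $\Delta\le2U/(1-\sigma)$. There are two useful ways of bounding $\sigma$.

**Corollary 1**

*(a) If $t=\|A\|^2C(W)<1$, then $\sigma\le\sqrt t$ and $\Delta\le2t/(1-\sqrt t)$.*

*(b) Let $W=D(I-B)$ and $\beta=\|DBD^{-1}\|<1$. If each variable is matched with its own disturbance, then $\sigma\le\beta$ for every ordering.*

**Proof** For (a), $\sigma^2\le U\le t$. For (b), let $F$ be the span of the last $n-k$ coordinate vectors. Then $QF=WF=(I-DBD^{-1})F$. The sine of the angle between $v$ and $(I-DBD^{-1})v$ is at most $\beta$. So every unit vector of $QF$ is within $\beta$ of $F$, which says that $\|Q_{\le k,>k}\|\le\beta$. ∎

For an acyclic system with its true matching, no condition on $\sigma$ is needed, however wrong the ordering is. The determinant step in the next proof is similar to one in Loh and Bühlmann (2014).

**Theorem 2** *Suppose that some simultaneous permutation of rows and columns makes $W$ lower triangular. Then, in the present order, there is a diagonal matrix $Z$ of signs such that*

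$$\sqrt\Delta\le\|Q-Z\|_F\le2\|A\|\sqrt{C(W)} .$$

*In particular, $C(A)\le4\|A\|^4C(W)$.*

**Proof** Let $E$ be the strictly upper triangular part of $W$. Acyclicity gives $w_{jk}a_{kj}=0$ for $j\ne k$, and also $\det W=\prod_jw_{jj}$. Therefore $\mathrm{tr}(EA)=0$ and $\det(W-E)=\det W$. The matrix

$$T=(W-E)L^{-1}=(I-EA)Q$$

is lower triangular, with $|\det T|=1$ and $\|T\|_F^2=n+\|EA\|_F^2$. By the arithmetic–geometric mean inequality, $\sum_j|t_{jj}|\ge n$. Let $Z$ contain the signs of the $t_{jj}$. Then

$$\|T-Z\|_F^2=\|T\|_F^2-2\sum_j|t_{jj}|+n\le\|EA\|_F^2 .$$

Also $\|Q-T\|_F=\|EA\|_F\le\|A\|\sqrt{C(W)}$. The triangle inequality gives the bound on $\|Q-Z\|_F$, and $\Delta$ is the off-diagonal sum of squares of $Q-Z$. The last claim follows from Lemma 1. ∎

Thus, in an acyclic system, the total effects pointing backward in any proposed ordering are controlled by the direct effects pointing backward. No bound on path lengths or degrees is required.

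### 4.2 The minimized costs

Now let each method choose its own permutations, and put

$$t_W=\|A\|^2C^*(W),\qquad t_A=C^*(A)/\|A\|^2 .$$

**Theorem 3**

*(a) Always $t_A\le2\sqrt{nt_W}$. If $t_W<1$, then $t_A\le t_W(1+\sqrt{t_W})/(1-\sqrt{t_W})$.*

*(b) Let $0<\eta<1$ and $\kappa_0=(1+\eta)/(1-\eta)$. Let $m\ge4$ be even, let $h$ be a power of 4, and put $n=hm^2$. There is a matrix $W$ with $\kappa\le\kappa_0$ such that*

$$t_W\le5\kappa_0^4h,\qquad t_A\ge\eta^2\sqrt{nh}/960 .$$

*For $h=1$, the first bound improves to $t_W\le\kappa_0^4(1+e^{-m})^2$.*

So the worst value of $t_A$ is bounded when $t_W$ is at most a fixed number below 1, and it has order $\sqrt n$ once $t_W$ may reach a fixed number above 1. This remains true for condition numbers arbitrarily close to one.

**Proof** (a) Scale so that $\|A\|=1$, and use an arrangement attaining $C^*(W)$. Then $\sigma^2\le U\le t_W$, and the second bound follows from Lemma 1 and Theorem 1.

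The first bound is trivial if $t_W\ge n$, so suppose $t_W<n$. From $A=L^{-1}Q^T$,

$$\|A_{\le k,>k}\|_F^2\le\|Q_{>k,\le k}\|_F^2=\|Q_{\le k,>k}\|_F^2\le t_W .$$

Summing over $k$ gives $\sum_{i<j}(j-i)a_{ij}^2\le nt_W$. Move the last $d=\lfloor\sqrt{nt_W}\rfloor$ rows of $A$ to the top. These rows cost at most $d$. The others cost at most $nt_W/(d+1)$, because only their entries with $j-i>d$ remain above the diagonal.

(b) *Construction.* We start from a standard all-pass filter. Let $p=m^2$ and $a=1-1/m$. Let $S$ be the cyclic downward shift of order $p$, and let $N=S-e_1e_p^T$. Put

$$f(X)=(aI-X)(I-aX)^{-1}=aI-(1-a^2)X(I-aX)^{-1}.$$

Then $R=f(S)$ is orthogonal, and $R_0=f(N)$ is a lower triangular contraction with diagonal entries $a$. Their difference is the rank-one matrix $-(1-a^2)(I-aS)^{-1}e_1e_p^T(I-aN)^{-1}$. Summing the geometric series gives

$$\|R-R_0\|_F=1+a^p\le1+e^{-m}.$$

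If $i-j\equiv k\pmod p$ with $1\le k<p$, then $R_{ij}=-(1-a^2)a^{k-1}/(1-a^p)$. The diagonal entries of $R$ lie in $[1/2,a]$.

Let $H$ be the symmetric Sylvester Hadamard matrix of order $h$, and put $\Pi=(I+H/\sqrt h)/2$. This is an orthogonal projection whose entries all have modulus at least $1/(2\sqrt h)$. Define

$$O=R\otimes\Pi+I\otimes(I-\Pi),\qquad A=O^T+\eta O,$$

and define $O_0$ like $O$, with $R_0$ in place of $R$. Since $O$ is orthogonal, the singular values of $A$ lie in $[1-\eta,1+\eta]$.

*The cost of $W$.* We have $W=g(O)$, where $g(z)=\sum_{k\ge0}(-\eta)^kz^{2k+1}$. Put $\Lambda=\sum_k(2k+1)\eta^k=(1+\eta)/(1-\eta)^2$. Telescoping the powers of the contractions $O$ and $O_0$ gives

$$\|W-g(O_0)\|_F\le\Lambda\sqrt h\,(1+e^{-m}).$$

The matrix $g(O_0)$ is block lower triangular, with $p$ diagonal blocks $g(1)I+\{g(a)-g(1)\}\Pi$. Hence $C(g(O_0))\le p(\Lambda/m)^2h=\Lambda^2h$, and this cost is zero when $h=1$. Since $\|A\|\Lambda\le\kappa_0^2$, both bounds on $t_W$ follow.

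*The cost of $A$.* Split the indices into $m$ consecutive groups of size $2\ell=mh$. The diagonal entries of $A$ are at least $1/2$. The off-diagonal entries of $R$ all have the same sign, and $|R_{ij}|\ge1/(em)$ for $0<i-j<m$. Also $1-R_{ii}\ge1/m$. Therefore every off-diagonal entry of $A$ within a group has modulus at least $\eta/(2em\sqrt h)$.

Send row $i$ to position $\pi(i)$ and column $i$ to position $\tau(i)$, and let $u=\#\{i:\pi(i)<\tau(i)\}$. If $u\ge\ell/2$, the original diagonal entries alone cost at least $mh/16$. Otherwise, for every $k$,

$$\#\{i:\tau(i)\le k<\pi(i)\}=\#\{i:\pi(i)\le k<\tau(i)\}\le u<\ell/2 .$$

In each group, choose $k$ so that exactly $\ell$ members have $\tau(i)\le k$. At least $\ell/2$ of these also have $\pi(i)\le k$. Their rows meet the other $\ell$ columns of the group above the diagonal. The total cost is therefore at least

$$m\cdot\frac{\ell^2}{2}\cdot\frac{\eta^2}{4e^2m^2h}\ge\frac{\eta^2mh}{240}.$$

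Use $mh=\sqrt{nh}$ and $\|A\|\le2$ to finish. ∎

### 4.3 Examples

By Lemma 1, $t_W\le\kappa^2\Delta^*$. Corollary 1(a) therefore shows that the $W$-based method is reliable when $\kappa^2\Delta^*$ is well below one. This restricts the *total* feedback in the system. We now show that a bounded total can already be too much, and that ICA-LiNGAM can fail with far less.

**Theorem 4** *Let $n\ge100$, and suppose that $W$ is known exactly.*

*(a) In model (1), let $\mathrm{var}(\xi_1)=2$ and let the other variances be 1. Then $\kappa\le10$ and the natural ordering has misfit $O(1)$. Every output of the $W$-based method is $x_n,x_{n-1},\dots,x_1$, up to exchanging the first two variables.*

*(b) Let all disturbance variances be 1, put $x_0=0$, and let*

$$x_1=\tfrac6nx_n+\xi_1,\qquad x_i=\tfrac65x_{i-1}-\tfrac9{25}x_{i-2}+\xi_i\quad(2\le i\le n).$$

*Then $\kappa\le27$ and the natural ordering has misfit $O(n^{-2})$. Every output of ICA-LiNGAM puts $x_{i+1}$ before $x_i$ for all but one $i$.*

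*In both cases, the output has misfit at least $cn$ for all large $n$, where $c>0$ is an absolute constant.*

**Proof** (a) We have $\|W\|\le7/4$, $\|A\|\le4\sqrt2$ and $\|DBD^{-1}\|\le1/\sqrt2+1/4<1$. In the natural arrangement, $C(W)\le1$. Lemma 1, Theorem 1 and Corollary 1(b) give misfit $O(1)$.

Arrange the columns as $n,\dots,1$ and the rows as $1,n,\dots,2$. Only the two nonzero entries of row 1 then lie above the diagonal, and the cost is $1/2+1/(2n)$. An arrangement with the natural matching pays for every link in one direction or the other. It costs at least $(n-2)/n+1/(2n)$, which is larger.

A minimizer therefore uses another matching, and so puts some original diagonal entry above the diagonal. This entry must be $w_{11}$, at cost $1/2$, since the others cost 1. Each nonzero entry outside row 1 costs at least $1/n$, so none of them lies above the diagonal.

A nonempty set $\mathcal R$ of rows from $\{2,\dots,n\}$ has nonzero entries in the columns $\{i-1:i\in\mathcal R\}$ and $\max\mathcal R$. It meets a further column unless $\mathcal R$ is an interval ending at $n$. Hence row 1 comes first. For each $k\ge2$, the next $k-1$ rows must meet only the first $k$ columns. These columns must therefore be $n-k+1,\dots,n$.

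(b) Here $W=(I-\tfrac35N)^2-\tfrac6ne_1e_n^T$, where $N$ is the nilpotent shift of order $n$. Its singular values lie in $[0.1,2.62]$. The natural arrangement has $t\le(60/n)^2$, so Corollary 1(a) gives misfit $O(n^{-2})$.

The only matching on nonzero entries that avoids $w_{1n}$ is the natural one, and it has $\sum1/|w_{ii}|=n$. A matching that uses $w_{1n}$ has value at least $n/6+5(n-1)/6<n$, with equality only if all other rows use the subdiagonal. The first stage selects this matching. The normalized equations are then, apart from disturbances,

$$x_n=\tfrac n6x_1,\qquad x_i=\tfrac56x_{i+1}+\tfrac3{10}x_{i-1}\quad(i<n).$$

In the second stage, putting $x_i$ before $x_{i+1}$ costs $25/36$. The reverse costs $9/100$, or zero for the last link. Reversing every link also incurs the cost $n^2/36$. Keeping exactly one link forward can avoid this cost, and keeping more is worse. So every minimizer keeps exactly one link forward.

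In both examples, the output ordering with the natural matching has $C(W)\ge(n-2)/4$. Lemma 1 and inequality (2) give the last claim. ∎

The $A$-based method has the same defect. If $J$ reverses the coordinates, then $C(JM^TJ)=C(M)$. Taking $JW^TJ$ as the mixing matrix therefore transfers example (a) to that method.

## 5 Finding a nearly optimal ordering

Both failures come from a wrong matching. In (a) it is chosen to reduce $C$, and in (b) to enlarge the diagonal. Lemma 2 suggests using $W$ and $A$ together at this stage. Given an estimate $\hat W$ with inverse $\hat A$, the procedure is as follows.

1. Find the matching $\hat\mu$ that maximizes $\sum_j\hat w_{\mu(j)j}\,\hat a_{j\mu(j)}$.
2. Keeping this matching, and without rescaling the rows, find an ordering $\hat\rho$ whose cost $C$ is within a factor $\gamma\ge1$ of the minimum.

Step 1 is a linear assignment problem. Step 2 is the weighted minimum feedback arc set problem, for which Even et al. (1998) give a polynomial-time algorithm with $\gamma=O(\log n\log\log n)$.

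**Theorem 5** *Let $W$ be any invertible matrix. Suppose that, after aligning the order and signs of the rows, $\varepsilon=\|A\|\,\|\hat W-W\|_F\le1/2$. Then*

$$\Delta(\hat\rho)\le K\gamma\kappa^4(\Delta^*+\varepsilon^2),$$

*where $K$ is an absolute constant.*

**Proof** Scale so that $\|W\|=1$ and $\|A\|=\kappa$. Relabel so that an optimal arrangement $(\mu^*,\rho^*)$ is the identity, and choose signs so that its factorization $W=Q_*L_*$ has nonnegative diagonal in $Q_*$. Put $\delta=\sqrt{2\Delta^*}$ and $\omega=\delta+2\varepsilon$. Then $\|W-L_*\|_F\le\|Q_*-I\|_F\le\delta$.

We have $\|\hat A\|\le2\kappa$ and $\|\hat A-A\|_F\le2\kappa\varepsilon$. So $\hat G=\hat W\circ\hat A^T$ is within $4\kappa\varepsilon$ of $G$ in Frobenius norm, and Lemma 2 gives $\|\hat G-I\|_F\le2\kappa\omega$. Step 1 selects a permutation matrix nearest to $\hat G$, so $\|P_{\hat\mu}-I\|_F\le4\kappa\omega$. Thus $\hat\mu$ differs from $\mu^*$ at $m\le8\kappa^2\omega^2$ variables.

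Let $c(\rho)^2$ be the cost of $W$ under $(\mu^*,\rho)$, and let $\hat c(\rho)^2$ be the cost of $\hat W$ under $(\hat\mu,\rho)$. Rows of $W$ have norm at most one, so for every $\rho$,

$$|c(\rho)-\hat c(\rho)|\le\sqrt m+\varepsilon\le4\kappa\omega .$$

By Lemma 1, $c(\rho^*)\le\omega$. Hence $\hat c(\hat\rho)\le5\sqrt\gamma\,\kappa\omega$ and $c(\hat\rho)\le9\sqrt\gamma\,\kappa\omega$.

It remains to convert this one-sided cost into a misfit. Permute the rows and columns of $W$, $Q_*$ and $L_*$ simultaneously by $\hat\rho$, obtaining $W'=Q_*'L_*'$. The matrix $L_*'$ satisfies the hypothesis of Theorem 2, with $\|L_*'^{-1}\|=\kappa$ and $\sqrt{C(L_*')}\le c(\hat\rho)+\delta$. Write $L_*'=Q'L'$ as in Section 3.1. The orthogonal factor of $W'$ is then $Q_*'Q'$. With the signs $Z$ of Theorem 2,

$$\sqrt{\Delta(\hat\rho)}\le\|Q_*'Q'-Z\|_F\le\delta+2\kappa\{c(\hat\rho)+\delta\}\le21\sqrt\gamma\,\kappa^2\omega .$$

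Finally, $\omega^2\le8(\Delta^*+\varepsilon^2)$. ∎

With $\hat W=W$, the procedure has misfit $O(\log n\log\log n)$ in example (a), and misfit tending to zero in example (b). The next result shows that the dependence on $\gamma$ is inherent.

**Theorem 6** *A polynomial-time method that approximates the best ordering within a factor $\alpha$ in misfit, for all rational $W$ with $\kappa\le3$, yields an $O(\alpha)$-approximation for weighted minimum feedback arc set.*

**Proof** Round the arc weights to powers of 4, and scale them to be $b_{ij}^2$ with rational $b_{ij}$ and $\sum b_{ij}^2\le1/4$. Then $W=I-B$ has $\|B\|\le1/2$ and $\kappa\le3$. Let $F(\rho)\le1/4$ be the weight of the backward arcs under $\rho$.

The natural matching gives $C(W)=F(\rho)$, and any other matching gives $C(W)\ge1$. Lemma 1 therefore yields $\Delta(\rho)\ge\tfrac49F(\rho)$. For the natural matching, Corollary 1(b) and Theorem 1 yield $\Delta\le4U\le16F(\rho)$. ∎

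Under the unique games conjecture, minimum feedback arc set is NP-hard to approximate within every constant factor (Guruswami et al., 2011). For bounded $\kappa$, finding the best causal ordering thus has the same approximability as that problem, up to constant factors.

## 6 Examination of the misfit as a measure of dependence

Let $\mathcal I(\rho)$ be the infimum of the mutual information among the components of $Tx$, over invertible matrices $T$ that are lower triangular in the ordering $\rho$. Equivalently, it is the Kullback–Leibler divergence from the law of $x$ to the linear models with ordering $\rho$ and arbitrary independent disturbances. This is the kind of criterion used by Suzuki and Yang (2024).

Suppose in this section that the $s_i$ have a common density $e^{-\phi}$, where $\phi$ is twice continuously differentiable and $|\phi''|\le M$. Suppose also that they satisfy a Poincaré inequality $\lambda\,\mathrm{var}\,f(s_1)\le Ef'(s_1)^2$ with $\lambda>0$. The standardized logistic and hyperbolic secant laws are examples. Write $\mathsf h$ for differential entropy, and let $\mathcal J(y)$ be the entropy of a standard normal variable minus $\mathsf h(y)$. Non-normality means that $\mathcal J=\mathcal J(s_1)>0$.

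We use the following result of Artstein et al. (2004). For a unit vector $v$ and $\alpha=\sum_kv_k^4$,

$$\mathcal J(v^Ts)\le\frac{\alpha}{\lambda/2+(1-\lambda/2)\alpha}\,\mathcal J .$$

Since $\lambda\le1$, it implies

$$\mathsf h(v^Ts)-\mathsf h(s_1)\ge\tfrac12\lambda\mathcal J\,(1-\max_kv_k^2). \tag{3}$$

**Theorem 7** *Under these assumptions, for every $n$, $W$ and $\rho$,*

$$\tfrac18\min(\lambda\mathcal J,1)\,\Delta(\rho)\le\mathcal I(\rho)\le M\Delta(\rho).$$

**Proof** For the upper bound, use the residuals $r=Q^Ts$ and the best matching, and change the signs of the residuals so that $q_{jj}\ge0$. Their mutual information is $\sum_j\{\mathsf h(r_j)-\mathsf h(s_j)\}$. We have $\mathsf h(r_j)\le E\phi(r_j)$, $\mathsf h(s_j)=E\phi(s_j)$ and $E\phi'(s_j)s_j=1$. Taylor's formula at $s_j$ bounds the $j$-th term by

$$(q_{jj}-1)+M(1-q_{jj})\le M(1-q_{jj}^2).$$

For the lower bound, write a candidate vector as $y=Tr$, where $T$ is lower triangular with unit rows and positive diagonal. Let $y_j=\sum_kv_{jk}s_k$. The mutual information of $y$ is

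$$\mathcal I_y=\sum_j\{\mathsf h(y_j)-\mathsf h(s_1)\}-\sum_j\log t_{jj}.$$

Since $t_{jj}=\mathrm{corr}(y_j,r_j)$, the triangle inequality for sines of angles gives

$$1-\max_kq_{kj}^2\le2(1-\max_kv_{jk}^2)+2(1-t_{jj}^2).$$

By (3) and $1-t^2\le-2\log t$, the sum of the left sides is at most $4\mathcal I_y/\min(\lambda\mathcal J,1)$. Entries of $Q$ with square above $1/2$ lie in distinct rows and columns. Extending them to a matching shows that $\Delta(\rho)\le2\sum_j(1-\max_kq_{kj}^2)$. ∎

For such disturbances, Theorems 4 and 5 therefore also hold for the Kullback–Leibler divergence, with constants depending on the common law.

## 7 Discussion

Away from exact acyclicity, a small sum of squares above the diagonal does not certify an ordering. The $W$-based and $A$-based methods each measure one triangle of the rotation between residuals and disturbances. Those triangles are comparable when $\sigma$ is bounded away from one, but a free row permutation can make one small at the expense of the other. Matching by the relative gain array, which uses both matrices, restores a guarantee.

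The results have limitations. We do not know the best power of $\kappa$ in Theorem 5, and its allowance for estimation error requires $\hat W$ to be accurate in Frobenius norm. The comparison with mutual information is proved only for identically distributed disturbances. Hidden confounding is not covered, since the ICA model is assumed throughout. The analysis is theoretical, and the performance of the new matching step on real data remains to be examined.
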